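# A short proof of asymptotic normality for pairwise likelihood estimation of integer-valued trawl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the central limit theorem of Bennedsen, Lunde, Shephard and Veraart for the pairwise likelihood estimator of an integer-valued trawl process. One application of Bessel's inequality controls the dependence between the scores and reduces the problem to the central limit theorem for iid variables. The argument uses no mixing coefficients and only two moments of the score. It shows that the estimator is asymptotically normal whenever the series defining its asymptotic variance converges, and that this series converges if the autocorrelation function is integrable. We also correct two details of the original statement: its variance formula omits some lag-zero terms, and its memory condition does not ensure that the series converges.

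## 1 Introduction

This paper revisits the asymptotic theory of pairwise likelihood estimation for the integer-valued trawl (IVT) processes of Barndorff-Nielsen et al. (2014). Such a process adds up the integer marks of the Poisson points that lie in a moving set. Its bivariate distributions are simple even when its full likelihood is not. Bennedsen, Lunde, Shephard and Veraart (2023), henceforth BLSV, used this to construct a maximum composite likelihood (MCL) estimator. Their main result, Theorem 3.3, says that the estimator is asymptotically normal under short memory.

The proof in BLSV handles the serial dependence in three steps. It bounds the strong mixing coefficients of the process. It expands the joint probability mass function of four observations, using a decomposition into ten sets. It then applies a central limit theorem for dependent arrays (Davidson 1994, Corollary 24.7). We know of no other proof of the theorem. Norlyk (2026, Remark S4.10) gives a short coupling argument for the first step, which could be combined with the mixing central limit theorem of Ibragimov (1962). That route leaves the main work to the cited theorem. It also needs $2+\delta$ moments of the score and summability of the autocorrelations raised to the power $\delta/(2+\delta)$.

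Our first contribution is to replace all three steps by an elementary argument. Two scores depend on each other only through the overlap of their trawl sets. If the overlap is small, many disjoint copies of it fit inside these sets. By symmetry, every copy explains the same share of the variance of a score, so by Bessel's inequality that share is small. This lets us approximate the total score by a sum of iid variables. The only limit theorems we use are the iid central limit theorem, the ergodic theorem and $L^2$ martingale convergence.

Our second contribution concerns the statement. As printed, the theorem of BLSV leaves its regularity conditions implicit and contains two errors, which we demonstrate in Section 3.3. We state the conditions and correct the variance formula. We then prove the normal limit whenever the series in that formula converges, so no case in which the limit is defined is lost.

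Several of the ideas have earlier sources. Our key inequality, Lemma A.1, is a conditional variant of the maximal correlation inequality of Dembo et al. (2001), without the sharp constant. That inequality was extended to overlapping sums by Yu (2008) and to random vectors by Chang and Chen (2024), and the orthogonality behind it is that of Efron and Stein (1981). Surgailis (2022) obtains covariance bounds for functions of two Poisson counts from Charlier expansions. Approximation by independent blocks goes back to Bernstein (1927), and Kong and Wang (2025) use a related truncation for smooth functions of Poisson moving averages. Our consistency proof is a discrete version of the argument of Wald (1949), and the final Taylor expansion is the standard one, also used by BLSV.

Section 2 defines the processes. Section 3 states the results and compares them with the original theorem, and Section 4 concludes. The Appendix contains the proofs, which use no result from BLSV.

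## 2 Integer-valued trawl processes

Let $N$ be a Poisson random measure on $\mathbb Z\times[0,1]\times\mathbb R$ with intensity $\eta\otimes Leb\otimes Leb$. For a Borel set $B\subset[0,1]\times\mathbb R$ of finite area $|B|:=Leb(B)$, put
$$L(B):=\int_{\mathbb Z\times B}y\,N(dy,dx,ds).$$

**Assumption 2.1.** The Lévy measure $\eta$ satisfies $0<\sum_{y\in\mathbb Z}y^2\eta(y)<\infty$.

The *Lévy basis* $L$ is additive and takes independent values on disjoint sets. The law of $L(B)$ depends only on $|B|$. Given a *trawl function* $d$, define the trawl sets and the IVT process by
$$A_t:=\{(x,s):s\le t,\ 0\le x<d(s-t)\},\qquad X_t:=L(A_t),\qquad t\in\mathbb R.$$

**Assumption 2.2.** The function $d:(-\infty,0]\to[0,1]$ is continuous and non-decreasing, and $0<|A_0|<\infty$.

The process $X$ is stationary and has finite variance. Its autocorrelation function,
$$\rho(h)=\frac{|A_0\cap A_h|}{|A_0|}=\frac1{|A_0|}\int_h^\infty d(-s)\,ds,\qquad h\ge0,$$
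decreases to zero. Since $d$ is monotone, a point that has left the trawl set never returns:
$$A_{t_1}\cap A_{t_3}\subset A_{t_2},\qquad t_1\le t_2\le t_3.\tag{2.1}$$

## 3 Estimation of integer-valued trawl processes

### 3.1 Pairwise composite likelihood

Let $\eta$ and $d$ be indexed by a parameter $\theta\in\Theta\subset\mathbb R^p$ with true value $\theta_0$. Fix $\Delta>0$ and $K\in\mathbb N$, and suppose that we observe $X_\Delta,\dots,X_{n\Delta}$. Write $f_k(\cdot\,;\theta)$ for the probability mass function (PMF) of $(X_{k\Delta},X_0)$ under $\theta$, and set
$$\ell_{i,k}(\theta):=\log f_k(X_{(i+k)\Delta},X_{i\Delta};\theta),\qquad l_n(\theta):=\sum_{k=1}^K\sum_{i=1}^{n-k}\ell_{i,k}(\theta).$$
The MCL estimator $\hat\theta_n$ is any measurable maximizer of $l_n$ over $\Theta$.

### 3.2 Asymptotic theory

The first assumption follows from Assumptions 3.1 and 3.2 of BLSV.

**Assumption 3.1.** The set $\Theta$ is compact and has $\theta_0$ as an interior point. If $\theta\neq\theta_0$, then $f_k(\cdot\,;\theta)\ne f_k(\cdot\,;\theta_0)$ for some $k\le K$.

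The second spells out the usual likelihood regularity conditions.

**Assumption 3.2.** For $k=1,\dots,K$, the following hold.

1. The map $\theta\mapsto f_k(z;\theta)$ is continuous on $\Theta$ for every $z\in\mathbb Z^2$.
2. On some ball $U\subset\Theta$ centred at $\theta_0$, the function $\ell_{0,k}$ is almost surely twice continuously differentiable, and $\mathbb E\sup_{\theta\in U}|\nabla^2\ell_{0,k}(\theta)|<\infty$.
3. We have $\mathbb E|\nabla\ell_{0,k}(\theta_0)|^2<\infty$, and the matrix $H:=-\sum_{k'=1}^K\mathbb E\,\nabla^2\ell_{0,k'}(\theta_0)$ is invertible.

**Remark 3.1.** BLSV refer to regularity assumptions without listing them. Part 3 is needed to write down their limit distribution. Parts 1 and 2 are the standard conditions for steps that their proof takes for granted: the use of a general consistency theorem, the zero mean of the score, and the convergence of the Hessian at a random intermediate point.

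**Example 3.1** (The parametric models of BLSV). Let $L$ be Poisson or negative binomial. Suppose that $|A_0\cap A_{k\Delta}|$ and $|A_0\setminus A_{k\Delta}|$ are positive and smooth in $\theta$, as they are for the exponential, inverse Gaussian and Gamma trawls. Then $f_k(x,y;\theta)=\sum_{z=0}^{\min(x,y)}q_z(\theta)$, where $q_z$ is the probability that the three disjoint pieces of $A_0\cup A_{k\Delta}$ carry the values $x-z$, $z$ and $y-z$. The gradient and Hessian of $\log q_z$ are $O(1+x+y)$, uniformly in $z$ and in $\theta$ near $\theta_0$.

Under the weights $q_z/f_k$, the vector $\nabla\log f_k$ is the mean of $\nabla\log q_z$. The matrix $\nabla^2\log f_k$ is the mean of $\nabla^2\log q_z$ plus the covariance matrix of $\nabla\log q_z$. They are therefore $O(1+x+y)$ and $O((1+x+y)^2)$, respectively. Hence Assumption 3.2 holds automatically in these models, apart from the invertibility of $H$.

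Consistency needs no condition on the memory of the process.

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2(1), $\hat\theta_n\to\theta_0$ almost surely.*

Define the scores, their autocovariances and their long-run variance by
$$\psi_i:=\sum_{k=1}^K\nabla\ell_{i,k}(\theta_0),\qquad \Gamma_j:=Cov(\psi_0,\psi_j),\qquad V:=\Gamma_0+\sum_{j=1}^\infty(\Gamma_j+\Gamma_j^\top).\tag{3.1}$$
The following is the main result.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold.*

*(i) If $\int_0^\infty\rho(h)\,dh<\infty$, then $\sum_j\Gamma_j$ converges absolutely.*

*(ii) Whenever the series in (3.1) converges,*
$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,H^{-1}VH^{-1}),\qquad n\to\infty.$$

We deduce it from a result on partial sums in the spirit of Breuer and Major (1983). Call $(\xi_i)_{i\in\mathbb Z}$ a *window sequence* if
$$\xi_i=g(X_{i\Delta},\dots,X_{(i+K)\Delta}),\qquad \mathbb E\xi_0=0,\qquad\mathbb E\xi_0^2<\infty,$$
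for some real function $g$.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\xi$ and $\xi'$ be window sequences, and put $\gamma_j:=\mathbb E[\xi_0\xi_j]$.*

*(i) As $j\to\infty$, $\mathbb E[\xi_0\xi_j']=O(\rho((j-K)\Delta))$.*

*(ii) If the series $\sigma^2:=\gamma_0+2\sum_{j\ge1}\gamma_j$ converges, then $n^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

### 3.3 Comparison with the original statement

Theorem 3.3 of BLSV assumes that $n\rho(n)\to0$. It asserts both that the variance series converges and that the estimator is asymptotically normal. Theorem 3.2(ii) shows that the first assertion always implies the second, whatever $\rho$ may be. For the first assertion, the condition in Theorem 3.2(i) is the best possible condition on $\rho$.

**Proposition 3.2.** *Let $d$ be any known trawl function that satisfies Assumption 2.2 and has $\int_0^\infty\rho(h)\,dh=\infty$. Let $K=1$ and $L(B)\sim\mathrm{Poisson}(\nu|B|)$, where the unknown $\nu$ is interior to a compact interval $\Theta\subset(0,\infty)$. Then Assumptions 2.1, 3.1 and 3.2 hold, but $\sum_j\Gamma_j=+\infty$.*

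**Remark 3.2.** For $d(-h)=(e+h)^{-2}/\log(e+h)$, the autocorrelation $\rho(h)$ is of exact order $1/(h\log h)$. Thus $n\rho(n)\to0$, yet the variance series diverges, so the printed convergence claim fails. A footnote to the proof in BLSV in fact requires a mixing rate of $O(h^{-\phi})$ for some $\phi>1$, which they obtain from the same rate for $\rho$. That case is contained in Theorem 3.2(i), as are all their short memory examples.

The other correction concerns $V$. The proof in BLSV introduces $V$ as the limit of $n^{-1}Var(\nabla l_n(\theta_0))$, which is (3.1). Their displayed formula writes $2\Gamma_j$ for $\Gamma_j+\Gamma_j^\top$. It also has $\sum_kVar(\nabla\ell_{0,k}(\theta_0))$ in place of $\Gamma_0$, which drops the lag-zero covariances between different values of $k$. These need not vanish.

**Example 3.2** (Independent observations). Let $K=2$ and $L(B)\sim\mathrm{Poisson}(\nu|B|)$, and let $d$ be known and vanish on $(-\infty,-\Delta]$. The variables $y_i:=X_{i\Delta}/\nu-|A_0|$ are iid with variance $\tau=|A_0|/\nu$, and $\psi_i=2y_i+y_{i+1}+y_{i+2}$. Hence $H=4\tau$ and $V=16\tau$, whereas the printed formula gives $14\tau$. Up to end effects, the estimator is the sample mean divided by $|A_0|$. Its asymptotic variance is $1/\tau$, in agreement with (3.1).

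The variance estimators proposed by BLSV include these covariances and are not affected.

## 4 Conclusion

We have derived the asymptotic normality of the MCL estimator from Bessel's inequality and the iid central limit theorem. The normal limit holds whenever the variance series converges, and integrability of $\rho$ is the sharp condition on the autocorrelations that guarantees this. The proof of Proposition 3.1 uses only the additivity, independence and homogeneity of $L$, so it also applies to real-valued trawl processes.

## References

Barndorff-Nielsen, O. E., Lunde, A., Shephard, N. & Veraart, A. E. D. (2014), 'Integer-valued trawl processes: A class of stationary infinitely divisible processes', *Scandinavian Journal of Statistics* **41**, 693–724.

Bennedsen, M., Lunde, A., Shephard, N. & Veraart, A. E. D. (2023), 'Inference and forecasting for continuous-time integer-valued trawl processes', *Journal of Econometrics* **236**, 105476. Numbering follows arXiv:2107.03674.

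Bernstein, S. (1927), 'Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes', *Mathematische Annalen* **97**, 1–59.

Breuer, P. & Major, P. (1983), 'Central limit theorems for non-linear functionals of Gaussian fields', *Journal of Multivariate Analysis* **13**, 425–441.

Chang, Y. & Chen, Q. (2024), 'On the maximal correlation of some stochastic processes', arXiv:2411.17109.

Davidson, J. (1994), *Stochastic Limit Theory*, Oxford University Press.

Dembo, A., Kagan, A. & Shepp, L. A. (2001), 'Remarks on the maximum correlation coefficient', *Bernoulli* **7**, 343–350.

Efron, B. & Stein, C. (1981), 'The jackknife estimate of variance', *Annals of Statistics* **9**, 586–596.

Ibragimov, I. A. (1962), 'Some limit theorems for stationary processes', *Theory of Probability and Its Applications* **7**, 349–382.

Kong, F. & Wang, H. (2025), 'A functional Breuer–Major theorem with Poisson noise and a sharp regularity condition', arXiv:2510.26216, revised 2026.

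Norlyk, A. (2026), 'Gaussian quasi-maximum likelihood when the mean and the autocovariances share parameters', arXiv:2612.35247.

Surgailis, D. (2022), 'Scaling limits of nonlinear functions of random grain model, with application to Burgers' equation', arXiv:2212.12203.

Wald, A. (1949), 'Note on the consistency of the maximum likelihood estimate', *Annals of Mathematical Statistics* **20**, 595–601.

Yu, Y. (2008), 'On the maximal correlation coefficient', *Statistics & Probability Letters* **78**, 1072–1075.

## Appendix A. Mathematical proofs

From now on, $X_i$ and $A_i$ stand for $X_{i\Delta}$ and $A_{i\Delta}$. Put $a_j:=|A_0\cap A_j|=|A_0|\rho(j\Delta)$. These numbers decrease to zero, and they are summable exactly when $\rho$ is integrable.

The restrictions of $L$ to the time strips $((i-1)\Delta,i\Delta]$, translated to a common strip, form an iid sequence. Each $X_i$ is the same function of the $i$th shift of that sequence. Hence $(X_i)$ is stationary and ergodic.

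**Proof of Theorem 3.1.** We use Gibbs' inequality: PMFs $f$ and $q$ on a countable set satisfy $\sum f\log(q/f)\le0$, with equality only if $f=q$. Let
$$Q(\theta):=\sum_{k=1}^K\mathbb E\,\ell_{0,k}(\theta)=\sum_{k=1}^K\sum_{z\in\mathbb Z^2}f_k(z;\theta_0)\log f_k(z;\theta).$$
Taking $q(z)$ proportional to $e^{-|z_1|-|z_2|}$ and using $\mathbb E|X_0|<\infty$ shows that $Q(\theta_0)$ is finite. By Gibbs' inequality and Assumption 3.1, $\theta_0$ is then the unique maximizer of $Q$.

Let $\hat p_{n,k}(z):=n^{-1}\#\{1\le i\le n-k:(X_{i+k},X_i)=z\}$. By the ergodic theorem, almost surely $n^{-1}l_n(\theta_0)\to Q(\theta_0)$ and $\hat p_{n,k}(z)\to f_k(z;\theta_0)$ for all $k$ and $z$. Fix such an outcome, and suppose that $\hat\theta_n\to\theta^*$ along a subsequence. Since $\log f_k\le0$, continuity and Fatou's lemma give, along this subsequence,
$$Q(\theta^*)\ge\limsup\sum_{k,z}\hat p_{n,k}(z)\log f_k(z;\hat\theta_n)=\limsup n^{-1}l_n(\hat\theta_n)\ge Q(\theta_0).$$
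So $\theta^*=\theta_0$, and the result follows from the compactness of $\Theta$. ∎

**Proof of Theorem 3.2.** By parts 2 and 3 of Assumption 3.2 and the mean value inequality, $\sup_U|\nabla\ell_{0,k}|$ is integrable. We may therefore differentiate $Q$ under the expectation at its interior maximizer, which gives $\mathbb E\psi_0=0$. Thus $(t^\top\psi_i)$ is a window sequence for every $t\in\mathbb R^p$.

Part (i) follows from Proposition 3.1(i), proved below, applied to pairs of coordinates of $\psi_i$.

For part (ii), note that $\nabla l_n(\theta_0)$ differs from $\sum_{i=1}^n\psi_i$ by $K(K+1)/2$ terms, each bounded in $L^2$. Proposition 3.1(ii) and the Cramér–Wold device give
$$n^{-1/2}\nabla l_n(\theta_0)\xrightarrow{d}\mathcal N(0,V).$$
By Theorem 3.1, almost surely $\hat\theta_n$ is interior to $U$ for all large $n$. Then $\nabla l_n(\hat\theta_n)=0$, so
$$H_n\sqrt n\,(\hat\theta_n-\theta_0)=n^{-1/2}\nabla l_n(\theta_0),\qquad H_n:=-\frac1n\int_0^1\nabla^2l_n\big(\theta_0+u(\hat\theta_n-\theta_0)\big)\,du.$$
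For every small $\delta>0$, consistency and the ergodic theorem give, almost surely,
$$\limsup_n|H_n-H|\le\sum_{k=1}^K\mathbb E\sup_{|\theta-\theta_0|\le\delta}\big|\nabla^2\ell_{0,k}(\theta)-\nabla^2\ell_{0,k}(\theta_0)\big|.$$
The right side tends to zero with $\delta$, by dominated convergence. Hence $H_n\to H$ almost surely, and Slutsky's lemma completes the proof. ∎

To prove Proposition 3.1 we work in $L^2(\mathbb P)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal F_B$ be the $\sigma$-algebra generated by the restriction of $L$ to $B$, and let $P_B:=\mathbb E[\,\cdot\mid\mathcal F_B]$. These orthogonal projections satisfy
$$P_BP_C=P_{B\cap C},\tag{A.1}$$
because $\mathcal F_B=\mathcal F_{B\cap C}\vee\mathcal F_{B\setminus C}$ and $\mathcal F_{B\setminus C}$ is independent of $\mathcal F_C$. In particular, they commute. If $Y$ is $\mathcal F_B$-measurable and $Y'$ is $\mathcal F_C$-measurable, then (A.1) gives
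$$\langle Y,Y'\rangle=\langle P_{B\cap C}Y,\,P_{B\cap C}Y'\rangle.\tag{A.2}$$

Let $W_i:=A_i\cup\dots\cup A_{i+K}$, so that $\xi_i$ is $\mathcal F_{W_i}$-measurable. Split $W_i$ into finitely many *cells*, according to which of $A_i,\dots,A_{i+K}$ contain a given point. Let $c$ be the smallest positive area of a cell. It does not depend on $i$.

**Lemma A.1.** *Let $\xi$ be a window sequence, and let $C\subset B\subset W_i$ be Borel sets with $|B|\le c/2$. Then*
$$\|(P_B-P_C)\xi_i\|^2\le\frac2c\,|B\setminus C|\,\|\xi_0\|^2.$$

**Proof of Lemma A.1.** We may take $i=0$ and assume that $D_1:=B\setminus C$ has positive area. Put $r:=\lceil c/(2|D_1|)\rceil$. In each cell of positive area, the part outside $B$ has area at least $c/2\ge(r-1)|D_1|$. We can therefore choose disjoint sets $D_2,\dots,D_r\subset W_0\setminus B$, each meeting every cell in the same area as $D_1$ does.

By (A.1), the operators $\Pi_l:=P_{C\cup D_l}-P_C$ are orthogonal projections, and $\Pi_l\Pi_{l'}=0$ for $l\ne l'$. Bessel's inequality gives
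$$\sum_{l=1}^r\|\Pi_l\xi_0\|^2\le\|\xi_0\|^2.$$

The $r$ terms on the left are equal. Indeed, $(X_0,\dots,X_K)$ is the sum of three independent vectors, contributed by $C$, by $D_l$ and by the rest of $W_0$. Their laws depend only on the areas in which these three sets meet the cells, and so do not depend on $l$. The operator $P_{C\cup D_l}$ integrates out the third vector, and $P_C$ integrates out the last two. Thus the law of $\Pi_l\xi_0$ does not depend on $l$, and $\|\Pi_1\xi_0\|^2\le\|\xi_0\|^2/r$, which gives the claim. ∎

**Proof of Proposition 3.1.** We may assume that $\|\xi_0\|=\|\xi_0'\|=1$. For $j\ge0$, let $B_j:=W_0\cap W_j$. If $j\ge K$, then (2.1) shows that $B_j=A_K\cap A_j$, which has area $a_{j-K}$. Since $P_\emptyset$ is the expectation, (A.2) and Lemma A.1 with $C=\emptyset$ give, for large $j$,
$$|\langle\xi_0,\xi_j'\rangle|\le\|P_{B_j}\xi_0\|\,\|P_{B_j}\xi_j'\|\le\frac2c\,a_{j-K}.$$
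This proves (i). For (ii), put
$$b_j:=\tfrac12\big(\|P_{B_j}\xi_0\|^2+\|P_{B_j}\xi_j\|^2\big),\qquad j\ge0,$$
so that $|\gamma_j|\le b_j$ by (A.2).

*Step 1: if $\sum\gamma_j$ converges, then $\sum b_j<\infty$.* For $j\ge K$, let $C_j:=A_0\cap A_{j+K}$. This set has area $a_{j+K}$, and by (2.1) it lies in each of $A_0,\dots,A_{j+K}$. It therefore adds the same amount $L(C_j)$ to every coordinate of $(X_0,\dots,X_K)$ and of $(X_j,\dots,X_{j+K})$.

After this amount is subtracted, the two vectors are independent of $\mathcal F_{C_j}$. They also have the same law, since in both cases the cell common to all $K+1$ trawl sets has lost area $|C_j|$ and the other cells are unchanged. Hence
$$P_{C_j}\xi_0=P_{C_j}\xi_j=:u_j.$$
Write $P_{B_j}\xi_0=u_j+v_j$ and $P_{B_j}\xi_j=u_j+w_j$. As $C_j\subset B_j$, both $v_j$ and $w_j$ are orthogonal to $u_j$, so
$$\gamma_j=\|u_j\|^2+\langle v_j,w_j\rangle,\qquad b_j=\|u_j\|^2+\tfrac12\big(\|v_j\|^2+\|w_j\|^2\big).\tag{A.3}$$
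For large $j$, Lemma A.1 bounds $\|v_j\|^2$ and $\|w_j\|^2$ by $(2/c)(a_{j-K}-a_{j+K})$. The sum of these bounds telescopes and is finite. Thus the sequences $\gamma_j$, $\|u_j\|^2$ and $b_j$ always differ by absolutely summable terms, which proves the claim.

*Step 2: approximation by independent blocks.* Let $S_n:=n^{-1/2}\sum_{i=1}^n\xi_i$. Since $\sum|\gamma_j|<\infty$, we have $\|S_n\|\to\sigma$. Fix $m>K$, let $T_q:=[0,1]\times((q-1)m\Delta,qm\Delta]$, and define
$$\zeta_i:=\xi_i-P_{T_q}\xi_i\quad\text{for }(q-1)m<i\le qm,\qquad S_{n,m}:=n^{-1/2}\sum_{i=1}^n(\xi_i-\zeta_i).$$
The strips $T_q$ are disjoint translates of one another. Hence the block sums $\sum_{(q-1)m<i\le qm}P_{T_q}\xi_i$ are iid, with mean zero and a finite variance that we denote by $m\sigma_m^2$. An incomplete last block contributes at most $m/\sqrt n$ to $S_{n,m}$ in norm. By the iid central limit theorem,
$$S_{n,m}\xrightarrow{d}\mathcal N(0,\sigma_m^2)\quad\text{and}\quad\|S_{n,m}\|\to\sigma_m,\qquad n\to\infty.\tag{A.4}$$

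Because the projections commute, $\zeta_i$ is $\mathcal F_{W_i}$-measurable and $\|P_B\zeta_i\|\le\|P_B\xi_i\|$ for every $B$. By (A.2) and stationarity, $|\langle\zeta_i,\zeta_{i+j}\rangle|\le b_j$. This quantity is also at most $\|\zeta_i\|$, since $\|\zeta_{i+j}\|\le1$. Therefore
$$\|S_n-S_{n,m}\|^2\le2\sum_{j\ge0}\min\Big(b_j,\ \frac1n\sum_{i=1}^n\|\zeta_i\|\Big).$$
The sequence $\|\zeta_i\|$ has period $m$. With $\varepsilon_m:=m^{-1}\sum_{i=1}^m\|\zeta_i\|$, Step 1 and dominated convergence give
$$\limsup_n\|S_n-S_{n,m}\|^2\le2\sum_{j\ge0}\min(b_j,\varepsilon_m)=:\delta_m^2.\tag{A.5}$$

For $1\le i\le m-K$, the set $W_i$ lies in $\{s\le m\Delta\}$. By (A.1) and stationarity,
$$\|\zeta_i\|=\|\xi_0-P_{\{s>-i\Delta\}}\xi_0\|=:e_i.$$
Martingale convergence gives $e_i\to0$. Hence $\varepsilon_m\le(e_1+\dots+e_m+K)/m\to0$, and $\delta_m\to0$ by dominated convergence.

Finally, (A.4) and (A.5) imply that $|\sigma-\sigma_m|\le\delta_m$ and that, for every real $t$,
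$$\limsup_n\big|\mathbb E\,e^{\mathrm itS_n}-e^{-t^2\sigma_m^2/2}\big|\le|t|\,\delta_m.$$
Letting $m\to\infty$ proves (ii). ∎

This completes the proof of the main result. It remains to verify the counterexample.

**Proof of Proposition 3.2.** Assumption 2.1 is clear, and $\mathbb EX_0=\nu a_0$ identifies $\nu$. We have $a_j>0$ for all $j$ and $a_0>a_1$, so Example 3.1 gives all of Assumption 3.2 except $H\neq0$.

Let $Z:=L(A_0\cap A_1)$ and $M:=L(W_0)=X_0+X_1-Z$. The derivative formulas of Example 3.1, together with $\mathbb EM=Var(M)$, give
$$\psi_0=\frac{\mathbb E[M\mid X_0,X_1]}{\nu}-|W_0|,\qquad H=\frac{\mathbb EM-\mathbb E\,Var(M\mid X_0,X_1)}{\nu^2}=Var(\psi_0).$$
Moreover,
$$\nu\,Cov(\psi_0,Z)=2\,Var(Z)-Var\big(\mathbb E[Z\mid X_0,X_1]\big)\ge Var(Z)=\nu a_1>0.$$
In particular, $H>0$.

Now use the notation of Step 1 with $\xi_i=\psi_i$. Given the counts in the three cells of $W_0$, the variable $L(C_j)$ is binomial with parameters $Z$ and $a_{j+1}/a_1$. Hence
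$$a_{j+1}\le\frac{a_{j+1}}{a_1}\,Cov(\psi_0,Z)=Cov(\psi_0,L(C_j))=Cov(u_j,L(C_j))\le\|u_j\|\sqrt{\nu a_{j+1}}.$$
It follows that $\sum_j\|u_j\|^2\ge\nu^{-1}\sum_ja_{j+1}=\infty$. By Step 1, $\Gamma_j-\|u_j\|^2$ is absolutely summable, so $\sum_j\Gamma_j=+\infty$. ∎
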